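# Transversality of Collections of Sets under Changes of Coordinates: Rigidity and Dual Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the transversality properties of collections of closed sets in $\mathbb R^m$, $m\ge2$, depend on the coordinates. A local homeomorphism which preserves linear semitransversality, or $\varphi$-transversality for a single gauge with $\varphi(t)/t\to\infty$ as $t\downarrow0$, must be locally affine, even if the gauge is allowed to deteriorate arbitrarily. We then characterize the collections which are nonlinearly transversal in all $C^{1,\sigma}$ coordinate systems. Here $\sigma$ is a concave modulus with $\int_0^1 ds/\sigma(s)<\infty$, and the reference point is not isolated in any of the sets. The characterization is a normal cone inequality and requires no convexity. For $C^{1,\alpha}$ coordinates, $0<\alpha<1$, such collections are automatically Hölder transversal of order $1-\alpha$. For $C^1$ coordinates, they are exactly the linearly transversal ones.

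*Keywords:* transversality, semitransversality, normal cone, change of coordinates, rigidity.

## 1. Introduction

Transversality of smooth manifolds does not depend on the coordinates. The same is true of linear transversality of closed sets, a standard qualification condition in variational analysis [2, 9, 10]. Its Hölder and general nonlinear extensions, studied by Kruger and Thao [11] and by Cuong and Kruger [4, 5, 6], are defined through *translations* of the sets. This paper examines what becomes of them in curvilinear coordinates.

We consider $n\ge2$ closed subsets $\Omega_1,\dots,\Omega_n$ of the Euclidean space $X=\mathbb R^m$, $m\ge2$, with a common point, which we take to be the origin. As in [4], $\mathcal C$ denotes the family of *gauges*: continuous strictly increasing functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ and $\varphi(t)\to\infty$ as $t\to\infty$. The open unit ball is denoted by $\mathbb B$.

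**Definition 1.1** (cf. [4, Definition 1.1]). Let $\varphi\in\mathcal C$. The collection $\{\Omega_1,\dots,\Omega_n\}$ is *$\varphi$-transversal* at $0$ if there is a $\delta>0$ such that
$$\bigcap_{i=1}^n(\Omega_i-\omega_i-x_i)\cap\rho\mathbb B\ne\emptyset$$
for all $\rho\in\,]0,\delta[$, $\omega_i\in\Omega_i\cap\delta\mathbb B$ and $x_i\in X$ with $\varphi(\|x_i\|)<\rho$. It is *$\varphi$-semitransversal* at $0$ if this is required only for $\omega_1=\dots=\omega_n=0$.

We say that a property holds *linearly* if it holds with $\varphi(t)=ct$ for some $c>0$, and *with order $q$* if it holds with $\varphi(t)=ct^q$. It holds *nonlinearly* if it holds with some $\varphi\in\mathcal C$, linear or not.

The plane curves $u=0$ and $u=y^3$ are transversal with order $1/3$. The map $(y,u)\mapsto(y,u+y^2)$ takes them to $u=y^2$ and $u=y^2+y^3$. Arbitrarily near the origin, the new curves have points with parallel tangents and different curvatures. Hence they are not transversal with any gauge. This raises two questions.

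*Which changes of coordinates preserve the properties?* Only affine ones preserve semitransversality (Theorem 3.1) or $\varphi$-transversality with $\varphi(t)/t\to\infty$ (Theorem 3.2). No differentiability of the map is assumed. In particular, no condition that is invariant under smooth diffeomorphisms can characterize either property.

*Which collections remain nonlinearly transversal in all coordinates of a given smoothness?* Theorem 4.1 answers this for the classes $C^{1,\sigma}$ described in the abstract. For two sets, in neither of which $0$ is isolated, and for $C^{1,\alpha}$ coordinates, the necessary and sufficient condition is
$$\frac{\|x_1^*+x_2^*\|}{\|\omega_1-\omega_2\|^{\alpha}}\to\infty \tag{1}$$
as distinct points $\omega_i\in\Omega_i$ tend to $0$, uniformly over normals $x_i^*$ at $\omega_i$ with $\|x_1^*\|+\|x_2^*\|=1$. For $n$ sets there is one inequality for each splitting of the collection into two groups.

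The dual necessary conditions in [4] assume that the sets and the gauge are convex and that $\varphi'_+(0)>0$, so the gauge is comparable to a linear one near $0$. The sufficient condition [4, Theorem 3.12], taken from [6], excludes opposite normals at the reference point (see Example 5.3). Theorem 4.1 has neither restriction.

Conditions on pairs of nearby points occur in intrinsic transversality [8] and in the separable intersection property [12]. These involve the direction of the chord $\omega_1-\omega_2$, whereas (1) tests all normals. For perturbations of regular and semiregular mappings, see [3, 7, 14]. Two devices in our necessity proof are borrowed: rank-one corrections, familiar from the radius theorem [7], and perturbations placed along a sequence of bad points, as in the converse of the Kuiper–Kuo theorem [1]. To our knowledge, the two questions above have not been considered before.

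Section 2 collects preliminaries. Section 3 contains the rigidity theorems, and Section 4 the dual characterization. Section 5 gives consequences and examples.

## 2. Notation and preliminaries

We write $B_r(x)=x+r\mathbb B$ and denote the distance from $x$ to $\Omega$ by $d(x,\Omega)$. For $\omega=(\omega_1,\dots,\omega_n)\in X^n$ and a nonempty proper subset $J$ of $\{1,\dots,n\}$, set
$$\operatorname{sep}\omega:=\min_{i\ne j}\|\omega_i-\omega_j\|,\qquad \Delta_J(\omega):=\min_{i\in J,\ j\notin J}\|\omega_i-\omega_j\|.$$

A *chart* is a homeomorphism $\Phi$ between two neighborhoods of $0$ with $\Phi(0)=0$. A *$C^1$ chart* is a chart which is a $C^1$ diffeomorphism. By $\Phi(\Omega)$ we mean the image of the part of $\Omega$ lying in a small closed ball about $0$. The choice of the ball is immaterial, as all properties considered are local.

Nonlinear transversality at $0$ has the following immediate consequence.

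**(O)** For all $\omega_i\in\Omega_i$ in some neighborhood of $0$ and every $\rho>0$, the sets $\Omega_i-\omega_i-x_i$ have a common point in $\rho\mathbb B$ whenever the $x_i$ are sufficiently small.

We denote the Fréchet normal cone by $N_\Omega(\omega)$. A normal $x^*$ is *proximal* if $\langle x^*,y-\omega\rangle\le C\|y-\omega\|^2$ for some $C$ and all $y\in\Omega$. We use the following standard facts for closed sets [13, Chapter 6].

- If $\omega$ is a point of $\Omega$ nearest to $x$, then $x-\omega$ is a proximal normal at $\omega$. In particular, points with nonzero normals are dense in the boundary.
- Every pair $(\omega,x^*)$ with $x^*\in N_\Omega(\omega)$ is a limit of such pairs with proximal normals.
- For a $C^1$ chart, $N_{\Phi(\Omega)}(\Phi(\omega))=D\Phi(\omega)^{-T}N_\Omega(\omega)$.

Linear transversality at $0$ is equivalent to the existence of a $\beta>0$ such that
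$$\Big\|\sum_{i=1}^n x_i^*\Big\|\ge\beta\sum_{i=1}^n\|x_i^*\| \tag{2}$$
for all $\omega_i\in\Omega_i$ near $0$ and $x_i^*\in N_{\Omega_i}(\omega_i)$; see [10] and [2, Theorem 3.2]. It is therefore preserved by $C^1$ charts. We need a quantitative form of the sufficiency part.

**Lemma 2.1.** *Let $a_i\in\Omega_i$, and let (2) hold for all $\omega_i\in\Omega_i$ near $a_i$ and $x_i^*\in N_{\Omega_i}(\omega_i)$. If $t:=\max_i\|v_i\|$ is sufficiently small, there is an $x$ with $\|x\|\le2\sqrt n\,t/\beta$ and $a_i+v_i+x\in\Omega_i$ for all $i$.*

*Proof.* Set $f(x):=\big(\sum_i d^2(a_i+v_i+x,\Omega_i)\big)^{1/2}$, and let $x$ minimize $f+\frac\beta2\|\cdot\|$. Since $f(0)\le\sqrt n\,t$, we have $\|x\|\le2\sqrt n\,t/\beta$ and $f(x)\le\sqrt n\,t$.

Suppose $f(x)>0$. Let $\omega_i\in\Omega_i$ be nearest to $a_i+v_i+x$, and set $x_i^*:=(a_i+v_i+x-\omega_i)/f(x)$. Fixing the $\omega_i$ gives a smooth majorant of $f$ which touches $f$ at $x$ and has gradient $\sum_ix_i^*$ there. Hence $\|\sum_i x_i^*\|\le\beta/2$, while $\sum_i\|x_i^*\|\ge1$. For small $t$, this contradicts (2). □

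An *admissible modulus* is a continuous, strictly increasing, concave function $\sigma:\mathbb R_+\to\mathbb R_+$ with $\sigma(0)=0$ such that
$$\varphi_\sigma(t):=\int_0^t\frac{ds}{\sigma(s)}<\infty\qquad(t>0). \tag{3}$$
Then $\varphi_\sigma\in\mathcal C$, the quotient $\sigma(t)/t$ is nonincreasing, and $\sigma(t)/t\to\infty$ as $t\downarrow0$. The main example is $\sigma(t)=t^\alpha$, $0<\alpha<1$, with $\varphi_\sigma(t)=t^{1-\alpha}/(1-\alpha)$.

A mapping $G$ is *$\sigma$-continuous with constant $K$* if $\|G(x)-G(y)\|\le K\sigma(\|x-y\|)$ for all $x,y$. A *$C^{1,\sigma}$ chart* is a $C^1$ chart whose derivative is $\sigma$-continuous near $0$. This class is closed under composition and inversion.

## 3. Charts preserving transversality properties

Linear charts preserve the properties in Definition 1.1, with $\varphi$ replaced by $K\varphi(K\,\cdot)$ for some $K$. By its metric characterization [4, Theorem 3.3(ii)], the third property studied in [4], subtransversality, is preserved in the same sense by every bi-Lipschitz chart. We show that the other two are rigid.

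Given a chart $\Phi$, define for small $x$ and $w$
$$T_w(x):=\Phi^{-1}(\Phi(x)+w).$$
This is the translation by $w$ in the new coordinates. Recall that a continuous mapping which is additive near $0$ is linear near $0$.

### 3.1. Semitransversality

**Theorem 3.1.** *Suppose a chart $\Phi$ is not linear on any neighborhood of $0$. Then there are closed sets $\Omega_1,\Omega_2$ which are $\varphi$-semitransversal at $0$ with $\varphi(t)=5t$, while $\{\Phi(\Omega_1),\Phi(\Omega_2)\}$ is not nonlinearly semitransversal at $0$.*

*Proof.* There are arbitrarily small $u,b$ with $0<\|b\|\le\|u\|$ and $\Phi(u+b)\ne\Phi(u)+\Phi(b)$. The map $T:=T_{\Phi(u)}$ is injective, has no fixed points, and satisfies $T(0)=u$ and $T(b)\ne u+b$. Shortening $b$ slightly, we may assume that $\|b\|<\|u\|$ and $T(b)\neq0$. The five points $0,u,b,T(b),u+b$ are then distinct.

For a sufficiently small $c\ne0$, set
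$$P:=\{u,\ T(c),\ b,\ T(b),\ c\}.$$
Assign the vector $\xi:=b$ to the first two points of $P$, and $\xi:=c$ to the other three. For every $e\in P$ we then have $\|\xi\|\le\|e\|$ and $e+\xi\notin P\cup\{0\}$. Hence, for a small $r>0$, the open set $W:=P+r\mathbb B$ misses $r\mathbb B$, and
$$\text{each }x\in W\text{ admits a }\xi\in\{b,c\}\text{ with }\|\xi\|\le2\|x\|\text{ and }x+\xi\notin W\cup r\mathbb B. \tag{4}$$

Choose such data $u_k,b_k,c_k,r_k,W_k$ and $T^k:=T_{\Phi(u_k)}$ inductively, with $u_k\to0$. By continuity, the data at step $k$ can be taken so small that:

- the sets $W_k$, $W_k+b_k$ and $W_k+c_k$ lie in $r_j\mathbb B$ for all $j<k$;
- the points $T^j(b_k)$, $T^j(c_k)$, $T^k(b_j)$ and $T^k(c_j)$ lie in $W_j$ for all $j<k$.

Define the closed sets
$$\Omega_1:=X\setminus\bigcup_kW_k,\qquad \Omega_2:=\{0,b_1,c_1,b_2,c_2,\dots\}.$$
Both contain $0$. By construction, $T^k(\Omega_2)\cap\Omega_1=\emptyset$. Thus $\Phi(\Omega_2)+\Phi(u_k)$ misses $\Phi(\Omega_1)$ for every $k$, and the image pair is not nonlinearly semitransversal.

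On the other hand, every $x\in X$ admits a $\xi\in\Omega_2$ with $\|\xi\|\le2\|x\|$ and $x+\xi\in\Omega_1$. If $x\in\Omega_1$, take $\xi=0$. If $x\in W_k$, use (4) and the first of the two conditions above. Applying this to $x=x_1-x_2$, we get
$$\xi-x_2\in(\Omega_1-x_1)\cap(\Omega_2-x_2),\qquad \|\xi-x_2\|\le5\max_i\|x_i\|.\qquad\square$$

### 3.2. Transversality

**Theorem 3.2.** *Let $\varphi\in\mathcal C$ satisfy $\varphi(t)/t\to\infty$ as $t\downarrow0$. Suppose a chart $\Phi$ is not linear on any neighborhood of $0$. Then there are closed sets $\Omega_1,\Omega_2$ which are $\varphi$-transversal at $0$, while $\{\Phi(\Omega_1),\Phi(\Omega_2)\}$ is not nonlinearly transversal at $0$.*

*Proof. Step 1.* We claim that there are a unit vector $p$, vectors $w_k\to0$ and points $b_k'\to0$ outside $\mathbb Rp$ with the following property: the function $\theta_k:=\langle p,T_{w_k}(\cdot)\rangle$ is not constant on any neighborhood of $b_k'$ in the hyperplane $b_k'+p^\perp$.

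Suppose not, and fix $p$. A segment orthogonal to $p$ meets $\mathbb Rp$ at most once. So, by continuity, $\langle p,T_w(x)\rangle$ depends only on $w$ and $\langle p,x\rangle$ for all small $w$ and $x$. Apply this to the $m$ coordinate vectors and to their normalized sum. On a fixed cube about $0$ we obtain
$$T_w(x)=(f_1(x_1),\dots,f_m(x_m)),\qquad \sum_jf_j(x_j)=f\Big(\sum_jx_j\Big),$$
where the continuous functions $f_j,f$ depend on $w$. Since $m\ge2$, Cauchy's equation shows that the $f_j$ are affine with a common slope $\lambda(w)$. Thus $T_w(x)=\lambda(w)x+\Phi^{-1}(w)$, and
$$\Phi^{-1}(w+w')=\lambda(w)\Phi^{-1}(w')+\Phi^{-1}(w)$$
for small $w,w'$. By symmetry,
$$(\lambda(w)-1)\Phi^{-1}(w')=(\lambda(w')-1)\Phi^{-1}(w).$$
For $w\ne0$, choose $w'$ so that $\Phi^{-1}(w')$ and $\Phi^{-1}(w)$ are linearly independent. This gives $\lambda(w)=1$. Hence $\Phi^{-1}$ is additive near $0$, a contradiction.

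*Step 2.* Set $c_k:=\theta_k(b_k')$, and let $S_k$ be the level set $\{\theta_k=c_k\}$. Suppose that every $x$ near $b'_k$ differs from its nearest points in $S_k$ by multiples of $p$. Then
$$d^2(x+v,S_k)\le d^2(x,S_k)+\|v\|^2\quad\text{for } v\perp p.$$
It follows that $d(\cdot,S_k)$ is locally constant along $p^\perp$, contrary to Step 1.

Therefore, arbitrarily near $b_k'$ there are a point $b_k\in S_k$ and an open ball $D_k$ such that $D_k$ misses $S_k$, $b_k$ lies on its boundary, and the inner normal $\nu_k$ at $b_k$ is not parallel to $p$. We may assume that $b_k\to0$ and $r_k:=d(b_k,\mathbb Rp)>0$. Passing to a subsequence, we may also assume that $r_{k+1}\le r_k/4$ and that the numbers $c_k$ are either all zero, or all nonzero and distinct. Since $c_k\to0$, the set
$$\Omega_1:=\{x\mid\langle p,x\rangle\in\{0,c_1,c_2,\dots\}\}$$
is closed. For $x$ near $b_k$, we have $T_{w_k}(x)\in\Omega_1$ only if $x\in S_k$.

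Fix $k$. Choose unit vectors $\tau^\pm$ with $\langle\nu_k,\tau^\pm\rangle>0$ and $\pm\langle p,\tau^\pm\rangle>0$, and set $\eta_k:=\frac12\min|\langle p,\tau^\pm\rangle|$. Choose $t_k>0$ such that $4t/\eta_k\le\varphi(t)$ on $[0,t_k]$. Then take a positive $\rho\le\min\{r_k/4,\varphi(t_k)/8\}$ so small that

- $z^\pm:=b_k+\rho\tau^\pm\in D_k$;
- $T_{w_k}(x)\notin\Omega_1$ for all $x\in D_k$ with $\|x-b_k\|\le\rho$.

Next choose $\varepsilon_k\in\,]0,1/k[$ such that $T_w(z^\pm)\notin\Omega_1$ for all $w\in B_{\varepsilon_k}(w_k)$. Finally, take $b\in D_k\cap B_\rho(b_k)$ so close to $b_k$ that $\|\Phi(b)-\Phi(b_k)\|<\varepsilon_k$ and $\langle p,\cdot\rangle$ increases along
$$\Gamma_k:=[z^-,b]\cup[b,z^+]$$
at a rate of at least $\eta_k$ with respect to arc length.

Extend $\Gamma_k$ by the rays $z^\pm\pm\mathbb R_+p$. Let $\Omega_2$ be the union of all these extended curves and the line $\mathbb Rp$. The $k$th curve stays at a distance between $3r_k/4$ and $5r_k/4$ from the line. Hence $\Omega_2$ is closed, and it coincides with $\Gamma_k$ near every point of $\Gamma_k$ other than $z^\pm$.

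*Step 3: the pair is $\varphi$-transversal.* Let $\omega_i\in\Omega_i$ and $t:=\max_i\|x_i\|$. On the curve (or line) containing $\omega_2$, take the point $\omega'$ with $\langle p,\omega'-\omega_2\rangle=\langle p,x_2-x_1\rangle$. The length of $\Gamma_k$ is at most $4\rho\le\varphi(t_k)/2$, so on the $k$th curve
$$\|\omega'-\omega_2\|\le2t+\min\{2t/\eta_k,\ \varphi(t_k)/2\}\le2t+\varphi(t)/2 .$$
On the line, $\|\omega'-\omega_2\|\le2t$. The point $x:=\omega'-\omega_2-x_2$ belongs to both sets $\Omega_i-\omega_i-x_i$, and $\|x\|\le3t+\varphi(t)/2\le\varphi(t)$ for small $t$.

*Step 4: the image pair is not nonlinearly transversal.* The set
$$E_k:=\{w\in B_{\varepsilon_k}(w_k)\mid T_w(\Gamma_k)\cap\Omega_1\ne\emptyset\}$$
is relatively closed in the ball $B_{\varepsilon_k}(w_k)$. It contains $w_k+\Phi(b_k)-\Phi(b)$ and does not contain $w_k$.

Suppose the image pair has property (O), and let $k$ be large. If $w\in E_k$, then $\Phi(y)+w\in\Phi(\Omega_1)$ for some $y\in\Gamma_k\setminus\{z^\pm\}$. By (O), every $w'$ near $w$ admits a $y'\in\Omega_2$ near $y$ with $\Phi(y')+w'\in\Phi(\Omega_1)$. Such a $y'$ lies on $\Gamma_k$. Thus $E_k$ is also open, which contradicts the connectedness of the ball. □

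**Remark 3.3.** The growth assumption on $\varphi$ cannot be dropped from Theorem 3.2, since all $C^1$ charts preserve linear transversality. Theorem 3.1 shows that semitransversality depends on the coordinates even in the linear case.

## 4. Dual characterizations

In this section and the next one, we assume that **$0$ is not an isolated point of any of the sets**. The excluded case is trivial: if $0$ is isolated in one set, nonlinear transversality holds exactly when all the other sets are neighborhoods of $0$.

**Theorem 4.1.** *Let $\sigma$ be an admissible modulus and $\varphi:=\varphi_\sigma$. The following conditions are equivalent.*

(i) *For every $C^{1,\sigma}$ chart $\Phi$, the collection $\{\Phi(\Omega_1),\dots,\Phi(\Omega_n)\}$ is nonlinearly transversal at $0$.*

(ii) *For every $M>0$ there is a $\delta>0$ such that*
$$\varphi'\big(\Delta_J(\omega)\big)\,\Big\|\sum_{i=1}^nx_i^*\Big\|\ \ge\ M\,\Big\|\sum_{i\in J}x_i^*\Big\| \tag{5}$$
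*for all $\omega_i\in\Omega_i\cap\delta\mathbb B$, all $x_i^*\in N_{\Omega_i}(\omega_i)$, and all nonempty proper $J\subset\{1,\dots,n\}$ with $\Delta_J(\omega)>0$.*

(iii) *For every $C^{1,\sigma}$ chart $\Phi$ and every $\varepsilon>0$, the collection $\{\Phi(\Omega_1),\dots,\Phi(\Omega_n)\}$ is $\varepsilon\varphi$-transversal at $0$.*

The implication (iii)⇒(i) is obvious. We prove (ii)⇒(iii) and (i)⇒(ii) in the next two subsections. Throughout, $s:=\sum_{i=1}^n x_i^*$ and $s_J:=\sum_{i\in J}x_i^*$, so that (5) reads
$$\|s\|\ge M\sigma(\Delta_J(\omega))\|s_J\|.$$

### 4.1. Sufficiency

The next condition says nothing about normals at coinciding points. Its proof moves the sets along a path on which the points never collide.

**Proposition 4.2.** *Let $\sigma$ be an admissible modulus or $\sigma\equiv1$, let $\varphi_\sigma$ be given by (3), and let $M,\delta>0$. Suppose that no $\Omega_i$ has isolated points in $\delta\mathbb B$, and that*
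$$\Big\|\sum_{i=1}^n x_i^*\Big\|\ge M\sigma(\operatorname{sep}\omega)\sum_{i=1}^n\|x_i^*\| \tag{6}$$
*for all pairwise distinct $\omega_i\in\Omega_i\cap\delta\mathbb B$ and all $x_i^*\in N_{\Omega_i}(\omega_i)$. Then $\{\Omega_1,\dots,\Omega_n\}$ is $(C/M)\varphi_\sigma$-transversal at $0$, where $C$ depends only on $n$.*

*Proof. Step 1.* Let $a_i\in\Omega_i$ and $w(t):=a+tv\in X^n$, with $\operatorname{sep}w(t)>0$ on $[0,1]$. Set
$$\Lambda(t):=\frac{5\sqrt n\,\max_i\|v_i\|}{M}\int_0^t\frac{dr}{\sigma(\operatorname{sep}w(r))},$$
and suppose $\|w_i(t)\|+\Lambda(1)<\delta$ for all $i$ and $t$. We claim that there is an $x$ with $\|x\|\le\Lambda(1)$ and $w_i(1)+x\in\Omega_i$ for all $i$.

Consider the set of $t\in[0,1]$ for which some $x$ with $\|x\|\le\Lambda(t)$ satisfies $w_i(t)+x\in\Omega_i$ for all $i$. This set is compact and contains $0$. Let $t<1$ belong to it. A common translation does not change $\operatorname{sep}$, so Lemma 2.1 applies at the points $w_i(t)+x$ with $\beta=\frac12M\sigma(\operatorname{sep}w(t))$. For small $h>0$, it allows us to pass from $t$ to $t+h$ while changing $x$ by at most
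$$\frac{4\sqrt n\,h\max_i\|v_i\|}{M\sigma(\operatorname{sep}w(t))}\le\Lambda(t+h)-\Lambda(t).$$
Hence the largest element of the set is $1$.

*Step 2.* Let $\omega_i\in\Omega_i\cap\frac\delta2\mathbb B$, and let $\tau:=\max_i\|x_i\|>0$ be small. Choose pairwise distinct $a_i\in\Omega_i\cap B_\tau(\omega_i)$ and pairwise distinct $b_i\in B_\tau(\omega_i+x_i)$. Choose also $z_i$ with $\|z_i\|\le7n\tau$ and $\|z_i-z_j\|\ge5\tau$ for $i\ne j$.

Consider the two segments in $X^n$ from $a$ to $\omega+z$ and from $\omega+z$ to $b$. The $i$th and $j$th points collide on one of them only if $z_i-z_j$ lies on one of two fixed rays. Since $m\ge2$, we can choose $z$ so that no collisions occur.

On either segment, the velocities satisfy $\|v_i\|\le9n\tau$ and $\|v_i-v_j\|\ge\tau$. If $t_{ij}$ minimizes $\|w_i(t)-w_j(t)\|$ on $[0,1]$, then $\|w_i(t)-w_j(t)\|\ge\tau|t-t_{ij}|$. Hence
$$\int_0^1\frac{dt}{\sigma(\operatorname{sep}w(t))}\le\sum_{i<j}\int_0^1\frac{dt}{\sigma(\tau|t-t_{ij}|)}\le\frac{n^2\varphi_\sigma(\tau)}{\tau}.$$

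Apply Step 1 to the first segment, and then to the second one translated by the vector obtained. For small $\tau$, uniformly in $\omega$, all points remain in $\delta\mathbb B$. We get an $x$ with $\|x\|\le C\varphi_\sigma(\tau)/M$ and $b_i+x\in\Omega_i$ for all $i$. Let $b_i\to\omega_i+x_i$ and use compactness. □

**Lemma 4.3.** *Under condition (ii) of Theorem 4.1, either all the sets but one are neighborhoods of $0$, or no set has isolated points near $0$.*

*Proof.* Take $\delta$ corresponding to $M=1$. Suppose $a\in\delta\mathbb B$ is isolated in one of the sets, say $\Omega_1$, so that $N_{\Omega_1}(a)=X$. Let $j\ne1$, $b\in\Omega_j\cap\delta\mathbb B$ with $b\ne a$, and $q\in N_{\Omega_j}(b)$. Apply (5) with
$$(\omega_1,x_1^*)=(a,-q),\qquad(\omega_j,x_j^*)=(b,q),$$
all other pairs equal to $(0,0)$, and $J=\{i\mid\omega_i=a\}$. This gives $q=0$.

Thus $\Omega_j$ has no boundary points in the connected set $\delta\mathbb B\setminus\{a\}$. It meets this set, because $0$ is not isolated in $\Omega_j$. Hence $\Omega_j\supset\delta\mathbb B$. □

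*Proof of (ii)⇒(iii).* In the first case of Lemma 4.3, the collection is linearly transversal in every chart. Then (iii) follows because $\varphi(t)/t\to\infty$. Consider the second case.

Choose $K\ge1$ such that, near $0$, the chart $\Phi$ is $K$-Lipschitz, the mapping $A:=D\Phi^{-T}$ is $\sigma$-continuous with constant $K$, and $\|A\|,\|A^{-1}\|\le K$. Let $M\ge2nK^2$. Take pairwise distinct $\omega_i\in\Omega_i$ sufficiently near $0$ and $x_i^*\in N_{\Omega_i}(\omega_i)$.

Join the $\omega_i$ by a spanning tree of minimal total length, rooted at $\omega_1$. For an edge $e$, let $e^-$ be its endpoint nearer to the root in the tree, and $e^+$ the other one. Let $J_e$ be the set of indices which $e$ separates from the root. By minimality, $\|e^+-e^-\|=\Delta_{J_e}(\omega)$. Summation by parts gives
$$\sum_{i=1}^nA(\omega_i)x_i^*=A(\omega_1)s+\sum_e\big(A(e^+)-A(e^-)\big)s_{J_e}.$$
By (5), each term of the last sum has norm at most $K\|s\|/M$. The left-hand side therefore has norm at least $\|s\|/(2K)$.

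Next, (5) with singletons $J$ yields $\|s\|\ge(M/n)\sigma(\operatorname{sep}\omega)\sum_i\|x_i^*\|$. By concavity, $\sigma(\operatorname{sep}(\Phi(\omega_i))_i)\le K\sigma(\operatorname{sep}\omega)$. Combining these estimates, we see that the image collection satisfies (6) near $0$ with constant $M/(2nK^3)$. Since $M$ can be arbitrarily large, Proposition 4.2 gives (iii). □

### 4.2. Necessity

*Proof of (i)⇒(ii).* Suppose (ii) fails for some $M$. We construct a $C^{1,\sigma}$ chart in which (O) fails.

*Step 1: selecting a cluster.* For every small $\delta>0$ there are $\omega_i\in\Omega_i\cap\delta\mathbb B$, normals $x_i^*$ and a set $J$ such that
$$h:=\Delta_J(\omega)>0,\qquad\|s\|<M\sigma(h)\|s_J\|.$$
The inequalities are strict, so we may take the normals to be proximal. Since $h\le2\delta$ is small, $\|s-s_J\|\ge\|s_J\|/2$.

At most one of the two groups of points meets $\frac h2\mathbb B$. Replacing $J$ by its complement if necessary, we may assume that the group $J$ does not. Split this group into classes of points connected by chains with steps shorter than $h$. Replace $J$ by the class for which the sum of the normals has the largest norm. Now
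$$\|s\|<2nM\sigma(h)\|s_J\|.$$
The points of the group $J$ lie within distance $nh$ of each other, at distance at least $h$ from the remaining points, and at distance at least $h/2$ from $0$.

*Step 2: making the normals cancel.* For small $\delta$ we again have $\|s_J-s\|\ge\|s_J\|/2>0$. Hence there is a matrix $E$ of rank at most one with
$$E^T(s_J-s)=s,\qquad\|E\|\le4nM\sigma(h).$$
Set $L_i:=I+E$ for $i\in J$ and $L_i:=I$ otherwise, and let $p_i:=L_i^{-T}x_i^*$. Then
$$\sum_{i\in J}p_i=s_J-s\ne0,\qquad\sum_{i=1}^np_i=0. \tag{7}$$

Take a smooth function $\chi$ which equals $1$ within distance $h/8$ of $\{\omega_i\}_{i\in J}$, vanishes at distances greater than $h/4$, and has derivatives of order $l\le2$ bounded by $Ch^{-l}$. Fix $j\in J$ and set
$$g(x):=\chi(x)E(x-\omega_j).$$
Then $\|Dg\|\le C\sigma(h)$ and $\|D^2g\|\le C\sigma(h)/h$, with constants depending only on $m,n,M$. Since $\sigma(t)/t$ is nonincreasing, $Dg$ is $\sigma$-continuous with a constant $K=K(m,n,M)$. As $g$ vanishes near $0$, it follows that $\|g(x)\|\le K\|x\|\sigma(\|x\|)$.

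*Step 3: bending the sets apart.* For $y\in X$, let $P(y):=\sum_{i:\,\omega_i=y}p_i$. Choose $z\ne0$ maximizing $\|P(z)\|$ over nonzero points. By (7), $P(z)\ne0$ and $\|P(0)\|\le n\|P(z)\|$.

Set $\psi(v):=\int_0^{\|v\|}\sigma(t)\,dt$. By concavity, $\psi(v)\ge\frac12\|v\|\sigma(\|v\|)$, and $\nabla\psi(v)=\sigma(\|v\|)v/\|v\|$ is $\sigma$-continuous with constant $3$. Fix a smooth function $\chi_0$ supported in $\mathbb B$ and equal to $1$ near $0$. Define
$$\tilde g(x):=-K'\chi_0\Big(\frac{x-z}{r}\Big)\psi(x-z)\frac{P(z)}{\|P(z)\|},\qquad K':=64n(K+1).$$
On the support, $\psi(x-z)\le r\sigma(r)$ and $\|\nabla\psi(x-z)\|\le\sigma(r)$. The product rule then shows that $D\tilde g$ is $\sigma$-continuous with a constant independent of $r$. Choose $r<\delta$ so small that the support contains neither $0$ nor any $\omega_i\ne z$, and that $\|\tilde g(x)\|\le\|x\|\sigma(\|x\|)$ for all $x$.

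*Step 4: the chart.* Carry out Steps 1–3 for a sequence $\delta_k\downarrow0$. The support of $g_k+\tilde g_k$ lies in $2\delta_k\mathbb B\setminus\{0\}$. Choose each $\delta_k$ so small that $3\delta_k\mathbb B$ misses all earlier supports and all earlier nonzero points $\omega_i$. Set
$$\Phi:=\mathrm{id}+\sum_k(g_k+\tilde g_k).$$
The summands have disjoint supports and tend to $0$ in the $C^1$ norm. Their derivatives are $\sigma$-continuous with a common constant. Hence $\Phi$ is $C^1$, its derivative is $\sigma$-continuous, and $D\Phi(0)=I$. If $\delta_1$ is small, then $\|D\Phi-I\|\le1/2$ everywhere. Thus $\Phi$ is a $C^{1,\sigma}$ chart, and
$$\|\Phi(x)-x\|\le(K+1)\|x\|\sigma(\|x\|). \tag{8}$$

*Step 5: failure of (O).* Fix $k$ and omit it from the notation. For small $v$,
$$\Phi(\omega_i+v)=\Phi(\omega_i)+L_iv+R_{\omega_i}(v),$$
where
$$R_z(v)=-K'\psi(v)\frac{P(z)}{\|P(z)\|},\qquad R_0(v)=\Phi(v)-v,$$
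and $R_y=0$ at the other points $y$. Each remainder is $C^1$ with zero derivative at $0$.

Set $e_i:=p_i/\|p_i\|$, or $e_i:=0$ if $p_i=0$. Suppose that, along a sequence $(x,t)\to(0,0)$ with $t>0$,
$$\Phi(\omega_i)+x+te_i=\Phi(\omega_i+v_i),\qquad\omega_i+v_i\in\Omega_i\quad(i=1,\dots,n). \tag{9}$$
For $y\in X$, define $u_y$ by $\Phi(y+u_y)=\Phi(y)+x$. Then
$$\tfrac12\|x\|\le\|u_y\|\le2\|x\|,\qquad\|v_i-u_{\omega_i}\|\le2t.$$
In particular, $R_{\omega_i}(v_i)=R_{\omega_i}(u_{\omega_i})+o(t)$. Since the normals are proximal,
$$\langle p_i,L_iv_i\rangle=\langle x_i^*,v_i\rangle\le C\|v_i\|^2.$$
Take the scalar product of $x+te_i=L_iv_i+R_{\omega_i}(v_i)$ with $p_i$ and sum over $i$. By (7),
$$t\sum_i\|p_i\|\le C'\|x\|^2+\langle P(z),R_z(u_z)\rangle+\langle P(0),R_0(u_0)\rangle+o(t).$$

We have $\psi(u_z)\ge\frac18\|x\|\sigma(\|x\|)$ and, by (8), $\|R_0(u_0)\|\le4(K+1)\|x\|\sigma(\|x\|)$. By the choice of $K'$, the two scalar products add up to at most
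$$-4n(K+1)\|P(z)\|\,\|x\|\sigma(\|x\|).$$
Since $\sigma(r)/r\to\infty$ as $r\downarrow0$, this term absorbs $C'\|x\|^2$. We arrive at $t\sum_i\|p_i\|\le o(t)$, which is impossible.

Thus (9) has no solutions with $x$ and $t>0$ small. The points $\Phi(\omega_i)$ tend to $0$ as $k\to\infty$, so the image collection does not have property (O). □

## 5. Consequences and examples

For $\sigma(t)=t^\alpha$, Theorem 4.1 gives the following.

**Corollary 5.1.** *Let $0<\alpha<1$. If a collection is nonlinearly transversal at $0$ in every $C^{1,\alpha}$ chart, then it is transversal at $0$ with order $1-\alpha$ in every such chart. For two sets, the assumption is equivalent to (1).*

In two important situations, independence of the coordinates leaves only linear transversality.

**Corollary 5.2.**

(i) *A collection is nonlinearly transversal at $0$ in every $C^1$ chart if and only if it is linearly transversal at $0$.*

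(ii) *Let $\sigma$ be admissible, and let $\Omega_2$ be a $C^{1,\sigma}$ submanifold of positive dimension near $0$. Then $\{\Omega_1,\Omega_2\}$ is nonlinearly transversal at $0$ in every $C^{1,\sigma}$ chart if and only if it is linearly transversal at $0$.*

*Proof.* Both "if" parts follow from (2).

(i) Condition (ii) of Theorem 4.1 holds for every admissible modulus. By Lemma 4.3, we may assume that no set has isolated points near $0$.

Suppose the collection is not linearly transversal. By Proposition 4.2 with $\sigma\equiv1$, there are configurations $\omega^k\to0$ with $h_k:=\operatorname{sep}\omega^k>0$, and normals at these points with $\sum_i\|x_i^*\|=1$ and $\|s\|\le2^{-k}$. The modulus
$$\sigma(t):=\sqrt t+\sum_{k\ge1}2^{-k}\min\{t/h_k,1\}$$
is admissible, and $\sigma(h_k)\ge2^{-k}$. For each $k$, take $J=\{i\}$ with $\|x_i^*\|\ge1/n$. Then (5) fails with $M=2n$, a contradiction.

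(ii) After a $C^{1,\sigma}$ change of coordinates, $\Omega_2$ coincides near $0$ with a nonzero subspace $V$. Take a small $\delta$ for which (5) holds with $M=1$, and a point $\omega_2\in V$ with $\|\omega_2\|=\delta/2$. For all $\omega_1\in\Omega_1\cap\frac\delta4\mathbb B$, $x_1^*\in N_{\Omega_1}(\omega_1)$ and $x_2^*\in V^\perp$, we obtain
$$\|x_1^*+x_2^*\|\ge\sigma(\delta/4)\|x_1^*\|.$$
The normal cone to $V$ equals $V^\perp$ at every point, so this implies (2). □

Outside these situations, Theorem 4.1 covers collections which are not linearly transversal.

**Example 5.3.** Let $0<\gamma<1$, and consider in $\mathbb R^2$ the sets
$$\Omega_1:=\{(y,u)\mid u\ge|y|^\gamma y\},\qquad\Omega_2:=\{(y,u)\mid u\le-|y|^\gamma y\}.$$
At boundary points with abscissas $y_1,y_2$, the normals are nonnegative multiples of $((1+\gamma)|y_1|^\gamma,-1)$ and $((1+\gamma)|y_2|^\gamma,1)$. Near $0$, normalized normals therefore satisfy
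$$\|x_1^*+x_2^*\|\ge c\,(|y_1|^\gamma+|y_2|^\gamma).$$
Hence (1) holds if $\alpha>\gamma$. Taking $y_1=0$ and equal multiples shows that it fails if $\alpha\le\gamma$. So the pair is nonlinearly transversal in all $C^{1,\alpha}$ charts exactly when $\alpha>\gamma$.

If $\Omega_1$ is shifted upwards by $t$, every common point has $|y|^{1+\gamma}\ge t/2$. The pair is thus not transversal with any order greater than $1/(1+\gamma)$.

The sufficient condition [4, Theorem 3.12] does not apply to this pair with any gauge. Its key inequality fails for the opposite normals at the origin, with $x=\omega_i=\omega_i'=0$ and $x_i=\xi x_i^*/\|x_i^*\|$.

**Remark 5.4.** (1) By Corollary 5.1 and Example 5.3, the best Hölder order guaranteed by nonlinear transversality in all $C^{1,\alpha}$ charts lies between $1-\alpha$ and $1/(1+\alpha)$. We do not know its exact value.

(2) Condition (5) is sufficient for nonlinear transversality in all smooth charts, but it is not necessary for that. The sets $\{u\ge-y^2\}$ and $\{u\le y^2\}$ have opposite normals at distinct points arbitrarily near $0$, so (5) fails for every modulus. Yet in any $C^2$ chart they become, after a linear transformation, $\{u\ge f_1(y)\}$ and $\{u\le f_2(y)\}$ with $f_1''(0)<f_2''(0)$. Such a pair is transversal with order $1/2$. We leave open the characterization for $C^{1,1}$ and smoother charts.

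## References

[1] J. Bochnak, S. Łojasiewicz: *A converse of the Kuiper–Kuo theorem*, in: Proc. Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin (1971) 254–261.

[2] H. T. Bui, A. Y. Kruger: *Extremality, stationarity and generalized separation of collections of sets*, J. Optim. Theory Appl. 182 (2019) 211–264.

[3] R. Cibulka, M. Fabian, A. Y. Kruger: *On semiregularity of mappings*, J. Math. Anal. Appl. 473 (2019) 811–836.

[4] N. D. Cuong, A. Y. Kruger: *Nonlinear transversality of collections of sets: dual space necessary characterizations*, J. Convex Analysis 27 (2020).

[5] N. D. Cuong, A. Y. Kruger: *Transversality properties: primal sufficient conditions*, arXiv:1902.06186.

[6] N. D. Cuong, A. Y. Kruger: *Dual sufficient characterizations of transversality properties*, Positivity 24 (2020).

[7] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar: *The radius of metric regularity*, Trans. Amer. Math. Soc. 355 (2003) 493–517.

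[8] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math. 15 (2015) 1637–1651.

[9] A. D. Ioffe: *Variational Analysis of Regular Mappings. Theory and Applications*, Springer (2017).

[10] A. Y. Kruger: *About regularity of collections of sets*, Set-Valued Analysis 14 (2006) 187–206.

[11] A. Y. Kruger, N. H. Thao: *About $[q]$-regularity properties of collections of sets*, J. Math. Anal. Appl. 416 (2014) 471–496.

[12] D. Noll, A. Rondepierre: *On local convergence of the method of alternating projections*, Found. Comput. Math. 16 (2016) 425–455.

[13] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[14] T. Roubal: *Anisotropic higher-order semiregularity of degenerate generalized equations*, arXiv:2607.29114 (2026).
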